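# Quadratic maximization over ellipsoids: the condition number of the best section, and a trade-off with running time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a positive semidefinite quadratic form over a bounded intersection of $m$ ellipsoids in $\mathbb R^n$ that has the origin in its interior. Ye proved an approximation ratio that is logarithmic in the problem size and quadratic in a condition number of the constraints. We show that only the conditioning of the best linear section matters. For every integer $t\ge1$, a semidefinite relaxation of size $(m+n)^{O(t)}$ can be rounded with ratio
$$O\Big(\min_d\big\{\kappa_d\log (2m)+\sqrt{d\log (2m)/t}\,\big\}\Big),$$
where $\kappa_d$ is the best condition number of the constraints on a subspace of codimension at most $d$. The algorithm need not know this subspace. Since $\kappa_d=1$ for $d=\min(m,n)$, this also gives a trade-off between time and ratio that involves no condition number. For indefinite objectives we prove a similar bound, relative to the range of the objective and with a larger second term.

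**Key words.** Quadratic programming, approximation algorithm, condition number, moment relaxation

## 1 Introduction

We consider the problem
$$\text{(QP)}\qquad \bar q:=\max\{q(x):x\in F\},\qquad F:=\{x\in\mathbb R^n:\ \|A_ix+b_i\|^2\le1,\ i=1,\dots,m\}.$$
Throughout, $F$ is bounded and $\gamma:=\max_i\|b_i\|<1$. Until Section 6 the objective is $q(x)=x^TCx$ with $C\succeq0$. A point $x\in F$ has *ratio* $\rho$ if $q(x)\ge\bar q/\rho$.

The earlier results closest to ours are the following.

- When all $b_i=0$, Nemirovski, Roos and Terlaky [12] obtain ratio $O(\log m)$ from the basic semidefinite relaxation.
- For general $b_i$, the main theorem of Ye [18, Theorem 2] gives ratio $4\ln(4mn\bar r)/(1-\gamma)^2$ in expectation, where $\bar r$ is the largest number of rows of an $A_i$.
- Tseng [16] obtains $(\sqrt m+\gamma)^2/(1-\gamma)^2$, also for indefinite objectives. Hsia, Wang and Xu [7] replace $m$ in this bound by $O(\sqrt m)$, and they reduce the argument of Ye's logarithm.
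- The Dikin ellipsoid method of Fu, Luo and Ye [6] gives $O(m^2)$ with no dependence on $\gamma$. Zhang and Xia [19] give its sharp form. For Euclidean norms, the oracle algorithm of Brieden et al. [4] gives $O(n/\log n)$ for the squared norm.
- Bhattiprolu [3] proves almost polynomial inapproximability of the $\ell_2/\ell_1$ distortion of a subspace, assuming that NP is not contained in randomized quasipolynomial time. That problem is a special case of (QP), so a polylogarithmic ratio requires some hypothesis on the instance.

A single constraint whose boundary passes close to the origin ruins every bound above that involves $\gamma$. We show that $d$ badly conditioned directions cost only an additive term of order $\sqrt{d\log m}$, however bad they are, and that additional running time reduces this term.

Let $V\subseteq\mathbb R^n$ be a subspace, and let $b_i^V$ be the orthogonal projection of $b_i$ onto $A_iV$. On $V$, the $i$th constraint reads
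$$\|A_ix+b_i^V\|^2\le1-\|b_i\|^2+\|b_i^V\|^2.$$
After the right-hand sides are scaled to one, Ye's parameter for the restricted problem is
$$\gamma(V)=\max_i\frac{\|b_i^V\|}{\sqrt{1-\|b_i\|^2+\|b_i^V\|^2}}.$$
Define
$$\kappa(V):=\frac1{1-\gamma(V)^2}=1+\max_i\frac{\|b_i^V\|^2}{1-\|b_i\|^2},\qquad \kappa_d:=\inf_{\operatorname{codim}V\le d}\kappa(V). \tag{1}$$
If $V$ is orthogonal to $A_i^Tb_i$, then $b_i^V=0$. Hence
$$\frac1{1-\gamma^2}\ge\kappa_0\ge\kappa_1\ge\dots\ge\kappa_{\min(m,n)}=1.$$

Put $L:=2\ln(8m)$. Our main result, Theorem 2, gives for each integer $t\ge1$ the ratio
$$\min_{0\le d\le n}\Big\{73\,\kappa_dL+24\sqrt{dL/t}\Big\}$$
in expected time $(m+n)^{O(t)}$. For $t=1$ the algorithm is polynomial. The term $d=0$ already reduces Ye's factor $(1-\gamma)^{-2}$ to $(1-\gamma)^{-1}$, at the price of a larger absolute constant. The other terms can remove $\gamma$ altogether. In particular, every ratio $\rho\ge146L$ is attainable on every instance in expected time
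$$(m+n)^{O(1+\min(m,n)L/\rho^2)}.$$
Section 5 gives evidence, but no proof, that the power $\rho^2$ is optimal.

In statements about running time we treat linear algebra, convex programs and convex–concave saddle problems as solved exactly in polynomial time, and we do not track rounding errors. The bounds on the relaxation gap do not depend on this convention.

Several ingredients come from earlier work. The relaxation is the moment hierarchy of Lasserre [11] with the constraint products of Schmüdgen [15]. Rounding by conditioning and reweighting appears in [1, 2], and repeated sampling from a point of a simplex appears in [13]. The random signs are those of [12]. Our choice of center combines the optimal design weights of Kiefer and Wolfowitz [9] with the idea of Vaidya's volumetric center [17]. We use these tools to split the covariance of the relaxed solution into one part that is recovered by conditioning and another that is recovered by random signs.

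## 2 Positive Semidefinite Relaxation

Write the constraints as $g_i\ge0$, where
$$g_i(x)=\ell_i(x)-\|A_ix\|^2,\qquad \ell_i(x):=1-\|b_i\|^2+a_i^Tx,\qquad a_i:=-2A_i^Tb_i .$$
Thus $\ell_i(0)>0$, and $\ell_i(x)\ge\|A_ix\|^2$ on $F$.

The unknown in the relaxation of level $t$ is a linear functional $\Lambda$ on the polynomials of degree at most $2t+2$:
$$\text{(SDP}_t)\qquad \begin{array}{rll}\bar p_t:=&\text{Maximize}&\Lambda(q)\\ &\text{Subject to}&\Lambda(1)=1,\\ &&\Lambda(\sigma^2g_{i_1}\cdots g_{i_r})\ge0\quad\text{whenever } r+\deg\sigma\le t+1 .\end{array}$$
Here $r\ge0$, the indices are arbitrary, and $\sigma$ ranges over polynomials. This is a semidefinite program of size $(m+n)^{O(t)}$. Evaluation at a point of $F$ is feasible, so $\bar q\le\bar p_t$.

Level $0$ is the relaxation used in [18], and it cannot give our theorem. Indeed, take $n=1$, $q=x^2$ and the constraints $(x\pm\gamma)^2\le1$. Then $\bar q=(1-\gamma)^2$ and $\bar p_0\ge1-\gamma^2$, although $\kappa_1=1$. From now on $t\ge1$.

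Let $\mathcal Q$ be the convex cone generated by the $g_i$ and the squares of affine functions. Expanding products shows that every feasible $\Lambda$ satisfies
$$\Lambda(f_1\cdots f_r)\ge0\qquad\text{for } f_1,\dots,f_r\in\mathcal Q,\quad r\le t+1. \tag{2}$$
The cone $\mathcal Q$ contains every quadratic polynomial that is nonnegative on $\mathbb R^n$. It also contains every affine function $f$ that is nonnegative on $F$. This is because the origin is strictly feasible, so Lagrange duality gives $\lambda\ge0$ with $f-\sum_i\lambda_ig_i\ge0$ on $\mathbb R^n$.

Since $F$ is bounded, $\sum_iA_i^TA_i\succ0$, and therefore $K-\|x\|^2\in\mathcal Q$ for large $K$. By (2) all moments are bounded, so $\bar p_t$ is attained. Fix an optimal $\Lambda$, and apply it entrywise to vectors and matrices.

**Proposition 1.** *Let $w$ be a product of at most $t$ members of $\mathcal Q$. If $\Lambda(w)=0$, then $\Lambda(wx)=0$. If $\Lambda(w)>0$, then the point $x_w:=\Lambda(wx)/\Lambda(w)$ lies in $F$, and $\Lambda(wf^2)\ge\Lambda(w)f(x_w)^2$ for every affine $f$.*

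**Proof.** By (2), the form $(f,f')\mapsto\Lambda(wff')$ on affine functions is positive semidefinite. Hence $\Lambda(wf)^2\le\Lambda(w)\Lambda(wf^2)$, which gives the first and last assertions. Applying the last one to the coordinates of $A_ix+b_i$ gives $\Lambda(w)g_i(x_w)\ge\Lambda(wg_i)\ge0$. ∎

Define
$$\mu:=\Lambda(x)\in F,\qquad Y:=\Lambda\big((x-\mu)(x-\mu)^T\big)\succeq0 .$$
With $\langle\cdot,\cdot\rangle$ denoting the trace inner product, we have
$$\bar p_t=q(\mu)+\langle C,Y\rangle,\qquad \operatorname{tr}(A_iYA_i^T)\le\Lambda(\|A_ix\|^2)\le\ell_i(\mu). \tag{3}$$

## 3 Rank Reduction

The procedure builds a list of points, which initially contains only $\mu$. For each $k=1,\dots,\lceil12nL\rceil$ it sets $\alpha:=kt$ and performs the three steps below. It then returns a point $\tilde x$ of the list with the largest objective value.

**Step 1: splitting the covariance.** For $z\in F$ and $p\in\mathbb R^m_+$, put
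$$s_i:=8\ell_i(0)+\ell_i(\mu)+\ell_i(z)>0,\qquad u_i:=a_i/s_i,\qquad H:=\sum_ip_iu_iu_i^T,$$
$$M:=Y^{1/2}HY^{1/2},\qquad R:=(I+\alpha M)^{-1},\qquad S:=I-R=\alpha MR .$$
The matrices $M,R,S$ commute and are positive semidefinite. Set
$$Y_0:=Y^{1/2}RY^{1/2},\qquad Y_1:=Y^{1/2}SY^{1/2},\qquad \tau:=\operatorname{tr}(MR),$$
so that $Y=Y_0+Y_1$. We choose $z$ and $p$ by the next proposition.

**Proposition 2.** *There are $z\in F$ and $p\ge0$ with $\sum_ip_i\le1$ such that*
$$u_i^TY_0u_i\le\tau\quad(i=1,\dots,m),\qquad \sum_ip_i\frac{\ell_i(x)}{s_i}\le1\quad(x\in F). \tag{4}$$
*They can be obtained from one convex–concave saddle problem.*

**Proof.** Consider $\Phi(p,z):=\ln\det(I+\alpha M)$, with $p$ in the probability simplex and $z\in F$. This function is concave in $p$. By the Cauchy–Binet formula, the determinant is a polynomial in $s_1^{-2},\dots,s_m^{-2}$ with nonnegative coefficients. Each $s_i^{-2}$ is log-convex in $z$, and sums and products preserve log-convexity. Thus $\Phi$ is convex in $z$. Since $\Phi$ is continuous on a product of compact convex sets, it has a saddle point, maximal in $p$ and minimal in $z$.

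At this point let $\tau_i:=u_i^TY_0u_i$. Then $\partial\Phi/\partial p_i=\alpha\tau_i$ and $\sum_ip_i\tau_i=\tau$. Maximality in $p$ gives $\tau_i\le\tau$ for all $i$, with equality when $p_i>0$. Minimality in $z$, in the direction $x-z$, then gives
$$-2\alpha\tau\sum_ip_i\frac{\ell_i(x)-\ell_i(z)}{s_i}\ge0\qquad(x\in F).$$
If $\tau>0$, the second part of (4) follows because $\ell_i(z)\le s_i$. If $\tau=0$, then $M=0$. In that case replace $p$ by $0$. This changes neither $Y_0$ nor $\tau$, and it makes the second part of (4) trivial. ∎

**Step 2: conditioning.** Define the affine functions
$$\pi_i(x):=p_i\ell_i(x)/s_i\quad(1\le i\le m),\qquad \pi_0:=1-\sum_{i=1}^m\pi_i .$$
They are nonnegative on $F$ by (4), so they belong to $\mathcal Q$. For $\omega=(i_1,\dots,i_t)\in\{0,\dots,m\}^t$, let $w_\omega:=\pi_{i_1}\cdots\pi_{i_t}$. Whenever $\Lambda(w_\omega)>0$, add to the list the point
$$x_\omega:=\Lambda(w_\omega x)/\Lambda(w_\omega).$$

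**Step 3: random signs.** This step takes a matrix $\Gamma$ with $0\preceq\Gamma\preceq Y_0$. Until Section 6 we use $\Gamma=Y_0$. Factor $\Gamma=ZZ^T$ so that $Z^TCZ$ is diagonal, which is done by diagonalizing $\Gamma^{1/2}C\Gamma^{1/2}$. Put
$$x_c:=\frac{\mu+z}6\in F,\qquad \beta:=72L(1+2\tau),\qquad h:=\frac{Z\xi}{\sqrt\beta},$$
where $\xi$ is uniform on $\{-1,1\}^n$. Redraw $\xi$ until both $x_c+h$ and $x_c-h$ lie in $F$, and add these two points to the list. Because $Z^TCZ$ is diagonal, every draw satisfies
$$q(x_c+h)+q(x_c-h)-2q(x_c)=2h^TCh=\frac2\beta\langle C,\Gamma\rangle. \tag{5}$$

## 4 Approximation Analysis

We use the following case of Pinelis's inequality [14, Theorem 3.5]. For every matrix $G$, every $\lambda>0$ and a uniform sign vector $\xi$,
$$\Pr\big(\|G\xi\|^2>\lambda\operatorname{tr}(GG^T)\big)\le2e^{-\lambda/2}. \tag{6}$$

**Theorem 1.** *Each draw in Step 3 succeeds with probability at least $1/2$. The procedure returns a feasible point in expected time $(m+n)^{O(t)}$.*

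**Proof.** Since $\Gamma\preceq Y_0\preceq Y$, (3) and (4) give $\operatorname{tr}(A_i\Gamma A_i^T)\le s_i$ and $a_i^T\Gamma a_i\le\tau s_i^2$. Apply (6) with $\lambda=L$ to the $2m$ matrices $A_iZ$ and $a_i^TZ$. With probability at least $1-4me^{-L/2}=1/2$,
$$\|A_ih\|^2\le Ls_i/\beta\quad\text{and}\quad |a_i^Th|\le s_i\sqrt{L\tau/\beta}\qquad\text{for all } i .$$
Because $\ell_i$ is affine and $\mu,z\in F$,
$$\ell_i(x_c)=\tfrac23\ell_i(0)+\tfrac16\big(\ell_i(\mu)+\ell_i(z)\big),$$
$$\|A_i(x_c\pm h)\|^2\le\tfrac1{12}\big(\ell_i(\mu)+\ell_i(z)\big)+3\|A_ih\|^2 .$$
With $\eta:=1/(1+2\tau)$, it follows that on the event above
$$g_i(x_c\pm h)\ge\frac{s_i}{12}-|a_i^Th|-3\|A_ih\|^2\ge\frac{s_i}{12}\Big(1-\sqrt{1-\eta}-\frac\eta2\Big)\ge0 .$$
The points of Step 2 are feasible by Proposition 1, and there are at most $(m+1)^t$ of them for each $k$. ∎

The next lemma bounds the scaling factor $\beta$. The subspace in (1) enters only through this lemma, which is why the procedure does not need to know it.

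**Lemma 1.** *For every $d\in\{0,\dots,n\}$,*
$$\tau\le\frac d{kt}+\frac{\kappa_d-1}8,\qquad\text{and hence}\qquad \beta\le72\kappa_dL+\frac{144\,dL}{kt}.$$

**Proof.** Let $V$ have codimension at most $d$, and put $r_i:=-2A_i^Tb_i^V/s_i$. Since $b_i-b_i^V$ is orthogonal to $A_iV$, we have $u_i-r_i\in V^\perp$. By (1), (3) and the inequality $s_i^2\ge32\ell_i(0)\ell_i(\mu)$,
$$r_i^TYr_i\le\frac{4\|b_i^V\|^2\ell_i(\mu)}{s_i^2}\le\frac{4(\kappa(V)-1)\ell_i(0)\ell_i(\mu)}{s_i^2}\le\frac{\kappa(V)-1}8 .$$
Let $\Pi$ be the orthogonal projector onto $Y^{1/2}V^\perp$. Its rank is at most $d$, and
$$\operatorname{tr}\big((I-\Pi)M\big)=\sum_ip_i\|(I-\Pi)Y^{1/2}r_i\|^2\le\frac{\kappa(V)-1}8 .$$
Now $MR\preceq I/\alpha$ and $MR\preceq M$, so
$$\tau=\operatorname{tr}(\Pi MR)+\operatorname{tr}\big((I-\Pi)MR\big)\le\frac d\alpha+\frac{\kappa(V)-1}8 .$$
Take the infimum over $V$. ∎

We turn to Step 2. The numbers $\Lambda(w_\omega)$ are nonnegative and sum to one. Let $\mathrm E$ denote expectation over $\omega$ with these probabilities. By Proposition 1, tuples of probability zero have $\Lambda(w_\omega x)=0$, and so $\mathrm E\,x_\omega=\mu$. Put
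$$\Theta:=\mathrm E\,(x_\omega-\mu)(x_\omega-\mu)^T,\qquad\text{so that}\qquad \mathrm E\,q(x_\omega)=q(\mu)+\langle C,\Theta\rangle. \tag{7}$$
Set $u_0:=0$ and $\bar u:=\sum_i\pi_i(\mu)u_i$, and define
$$v_\omega:=\frac1t\sum_{j=1}^t(u_{i_j}-\bar u),\qquad e_\omega:=\alpha RY^{1/2}v_\omega .$$

**Lemma 2.** *We have*
$$\mathrm E\,(x_\omega-\mu)e_\omega^T=Y^{1/2}S,\qquad \mathrm E\,e_\omega e_\omega^T\preceq kS, \tag{8}$$
*and $Y_1/k\preceq\Theta\preceq Y$.*

**Proof.** For $i\ge1$, the linear part of $\pi_i$ is $p_iu_i^Tx$. Since $\sum_{i=0}^m\pi_i=1$ and $u_0=0$, this gives
$$\sum_{i=0}^m\pi_i(x)(u_i-\bar u)=H(x-\mu).$$
Expanding over the $t$ positions of $\omega$ yields the polynomial identities
$$\sum_\omega w_\omega(x)v_\omega=H(x-\mu),$$
$$\sum_\omega w_\omega(x)v_\omega v_\omega^T=\frac1t\sum_{i=0}^m\pi_i(x)(u_i-\bar u)(u_i-\bar u)^T+\Big(1-\frac1t\Big)H(x-\mu)(x-\mu)^TH .$$
Multiplying the transpose of the first identity by $x-\mu$ and applying $\Lambda$ gives
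$$\mathrm E\,(x_\omega-\mu)v_\omega^T=YH.$$
Because $\pi_i(\mu)\le p_i$ for $i\ge1$,
$$\sum_{i=0}^m\pi_i(\mu)(u_i-\bar u)(u_i-\bar u)^T\preceq\sum_{i=1}^m\pi_i(\mu)u_iu_i^T\preceq H .$$
Applying $\Lambda$ to the second identity therefore gives $\mathrm E\,v_\omega v_\omega^T\preceq H/t+HYH$. Consequently
$$\mathrm E\,(x_\omega-\mu)e_\omega^T=\alpha Y^{1/2}MR=Y^{1/2}S,$$
$$\mathrm E\,e_\omega e_\omega^T\preceq\alpha^2R(M/t+M^2)R=kSR+S^2\preceq kS(R+S)=kS .$$
This proves (8).

For any vector $y$, (8) and the Cauchy–Schwarz inequality give
$$y^TY_1y=\mathrm E\big[y^T(x_\omega-\mu)\cdot e_\omega^TY^{1/2}y\big]\le\sqrt{y^T\Theta y}\,\sqrt{k\,y^TY_1y}.$$
Thus $Y_1\preceq k\Theta$. Finally, take $f(x)=y^T(x-\mu)$. By (2) and Proposition 1,
$$y^TYy=\sum_\omega\Lambda(w_\omega f^2)\ge\mathrm E\,f(x_\omega)^2=y^T\Theta y .\qquad ∎$$

We can now prove the main theorem.

**Theorem 2.** *Let $F$ be bounded, let $\|b_i\|<1$ for all $i$, and let $q(x)=x^TCx$ with $C\succeq0$. For every integer $t\ge1$, the procedure returns in expected time $(m+n)^{O(t)}$ a point $\tilde x\in F$ with*
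$$q(\tilde x)\ge\frac{\bar p_t}\rho\ge\frac{\bar q}\rho,\qquad \rho:=\min_{0\le d\le n}\Big\{73\,\kappa_dL+24\sqrt{dL/t}\Big\}.$$

**Proof.** Let $\underline q:=\min_Fq$ and $\Delta:=q(\tilde x)-\underline q$. Here $\underline q=0$, but we keep the symbol for use in Section 6. Fix $k$. Since $q(x_c\pm h)\le q(\tilde x)$ and $q(x_c)\ge\underline q$, (5) gives
$$\langle C,\Gamma\rangle\le\beta\Delta. \tag{9}$$
Since $C\succeq0$, Lemma 2 and (7) give
$$\langle C,Y_1\rangle\le k\langle C,\Theta\rangle\le k\big(q(\tilde x)-q(\mu)\big).$$
Insert these two bounds into (3), with $\Gamma=Y_0$. Using $k\ge1$ and Lemma 1, we obtain for every $d$
$$\bar p_t-\underline q\le(k+\beta)\Delta\le\Big(k+72\kappa_dL+\frac{144\,dL}{kt}\Big)\Delta .$$
The procedure tries $k=\max\{1,\lceil12\sqrt{dL/t}\,\rceil\}$. For this value, the factor is at most $1+72\kappa_dL+24\sqrt{dL/t}$. ∎

The following special cases can be read directly from the data.

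**Corollary 1.** *Under the assumptions of Theorem 2:*

1. *Let $J\subseteq\{1,\dots,m\}$, let $d$ be the rank of $\{A_i^Tb_i:i\in J\}$, and let $\gamma':=\max_{i\notin J}\|b_i\|$, with $\gamma'=0$ if $J$ contains every index. Then the ratio is at most*
$$\frac{73L}{1-\gamma'^2}+24\sqrt{dL/t}.$$
2. *The ratio is at most $146L+24\big(2L\sum_i\|b_i\|^2/t\big)^{1/2}$.*
3. *Every ratio $\rho\ge146L$ is attained at level $t=\lceil2304\min(m,n)L/\rho^2\rceil$.*

**Proof.** For the first part, take $V=\{A_i^Tb_i:i\in J\}^\perp$ in (1). For the second, take $J=\{i:\|b_i\|^2>1/2\}$, which has at most $2\sum_i\|b_i\|^2$ elements. For the third, take $d=\min(m,n)$, for which $\kappa_d=1$. ∎

For example, the polynomial-time ratio $O(\log m)$ of [12] survives the addition of $O(\log m)$ ellipsoids with arbitrary centers, as long as the origin stays interior.

Theorem 2 also applies when the offsets have full rank but lie close to a small subspace. Suppose that all $A_i=I$ and that every $b_i$ is within distance $\varepsilon$ of one $d$-dimensional subspace. Then (1) gives $\kappa_d\le1+\varepsilon^2/(1-\gamma^2)$.

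## 5 Linear inequality constraints

Consider a bounded polytope
$$P=\{x\in\mathbb R^n:\ -l_i\le f_i^Tx\le l_i',\ i=1,\dots,m\},\qquad l_i,l_i'>0 .$$
As in [18], its $i$th constraint can be written as
$$\Big(\frac{2f_i^Tx+l_i-l_i'}{l_i+l_i'}\Big)^2\le1 .$$
For this constraint,
$$\frac1{1-b_i^2}=\frac{(l_i+l_i')^2}{4l_il_i'}\le\max\Big\{\frac{l_i}{l_i'},\frac{l_i'}{l_i}\Big\}.$$
The first part of Corollary 1 therefore gives the following.

**Corollary 2.** *Let $C\succeq0$ and $\kappa\ge1$. Suppose that the normals $f_i$ with $l_i/l_i'\notin[1/\kappa,\kappa]$ span a space of dimension $d$. Then the procedure maximizes $x^TCx$ over $P$ with ratio at most $73\kappa L+24\sqrt{dL/t}$. In particular, its ratio is always at most $73L+24\sqrt{nL/t}$.*

The trade-off can be compared with a known average-case problem. For $N$ even and $B\in\mathbb R^{N/2\times N}$, consider
$$\max\Big\{\|x\|^2:\ Bx=0,\ \ 0\le y_j\pm x_j\le2\ \ (j=1,\dots,N),\ \ 0\le\sum_jy_j\le1\Big\}.$$
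Parametrize $\ker B$ and move the origin to $x=0$, $y_j=1/(2N)$. This gives an instance of Corollary 2 with $m,n=O(N)$. Its value is the maximum of $\|x\|_2^2/\|x\|_1^2$ over nonzero $x\in\ker B$.

If $\ker B$ contains a nonzero vector with at most $s$ nonzero entries, the value is at least $1/s$. If $B$ is Gaussian, the value is $O(1/N)$ with high probability, by Kashin's theorem for random subspaces [8]. A ratio equal to a small constant times $N/s$ thus separates the two cases. For $s$ up to a small constant times $N/\log N$, our algorithm does so in expected time $N^{O(1+s^2\log N/N)}$.

Up to logarithms in the exponent, this is the running time of the specialized certification algorithm of Koiran and Zouzias [10]. Ding, Kunisky, Wein and Bandeira [5] prove a matching lower bound against low-degree polynomial tests, in a model where the planted vector lies only approximately in the kernel. This suggests that the power $\rho^2$ in Corollary 1 cannot be increased, but it does not prove it.

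## 6 Linear term and indefinite objective function

Now let $q(x)=x^TCx+2c^Tx$, where $C$ is any symmetric matrix. We measure quality relative to $\underline q=\min_Fq$, and again write $\Delta=q(\tilde x)-\underline q$.

Propositions 1 and 2, Theorem 1, Lemmas 1 and 2, and relations (3), (5), (7) and (9) use neither $C\succeq0$ nor $c=0$. When $C\succeq0$, the proof of Theorem 2 also applies unchanged and gives $\bar p_t-\underline q\le\rho\Delta$. When $C$ is indefinite, the inequality $Y_1\preceq k\Theta$ no longer bounds $\langle C,Y_1\rangle$, and we need more points in the list.

**Proposition 3.** *For each unit vector $e$ in the range of $Y$, one can compute $y^+,y^-\in F$ with $y^+-y^-=2Y^{1/2}e$.*

**Proof.** Write $e=Y^{1/2}y$ and put $f(x)=y^T(x-\mu)$. Then
$$\Lambda(f)=0,\qquad \Lambda(f^2)=1,\qquad \Lambda(fx)=Y^{1/2}e.$$
The weights $w^\pm=(1\pm f)^2$ belong to $\mathcal Q$. They satisfy $\Lambda(w^\pm)=2$ and $w^+-w^-=4f$. Take $y^\pm=x_{w^\pm}$ in Proposition 1. ∎

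We enlarge the procedure in two ways.

- For $k=1$, run Step 3 also with $\Gamma=Y-\Theta$. By Lemma 2, this matrix satisfies $0\preceq\Gamma\preceq Y_0$.
- For each $k$ and each $\omega$ of positive probability with $e_\omega\ne0$, apply Proposition 3 to $e_\omega/\|e_\omega\|$. Add the feasible points $(x_\omega+y^+)/2$ and $(\mu+y^-)/2$ to the list. The vector $e_\omega$ lies in the range of $Y$, because $R=I-\alpha MR$ maps that range into itself.

**Lemma 3.** *For the enlarged procedure, $\langle C,Y_1\rangle\le2k\sqrt{t\tau}\,\Delta$.*

**Proof.** For $e_\omega\ne0$, expanding $q$ gives
$$q\Big(\frac{x_\omega+y^+}2\Big)+q\Big(\frac{\mu+y^-}2\Big)-q\Big(\frac{x_\omega+y^-}2\Big)-q\Big(\frac{\mu+y^+}2\Big)=\frac12(x_\omega-\mu)^TC(y^+-y^-).$$
All four points are feasible and the first two are in the list, so the left side is at most $2\Delta$. Hence
$$(x_\omega-\mu)^TCY^{1/2}e_\omega\le2\Delta\|e_\omega\|,$$
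and this also holds when $e_\omega=0$. By (8), the expectation of the left side is $\langle C,Y_1\rangle$. Also by (8), $\mathrm E\|e_\omega\|^2\le k\operatorname{tr}S=k^2t\tau$. ∎

**Theorem 3.** *Let $F$ be bounded, let $\|b_i\|<1$ for all $i$, and let $q(x)=x^TCx+2c^Tx$ be arbitrary. For every integer $t\ge1$, the enlarged procedure returns in expected time $(m+n)^{O(t)}$ a point $\tilde x\in F$ with*
$$q(\tilde x)-\underline q\ge\frac{\bar p_t-\underline q}{\rho'}\ge\frac{\bar q-\underline q}{\rho'},$$
*where*
$$\rho':=361\min_{0\le d\le n}\Big\{\kappa_dL+\min\Big(\Big(\frac{d^2L}t\Big)^{1/3},\ \frac{dL}t\Big)\Big\}.$$
*If $C\succeq0$, then $\rho'$ may be replaced by the ratio $\rho$ of Theorem 2.*

**Proof.** The last assertion was noted above. Fix $d$ and write $\kappa=\kappa_d$.

For $k=1$, (3) and (7) give $\bar p_t=\mathrm E\,q(x_\omega)+\langle C,Y-\Theta\rangle$. By (9) with $\Gamma=Y-\Theta$, and by Lemma 1,
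$$\bar p_t-\underline q\le(1+72\kappa L+144\,dL/t)\,\Delta. \tag{10}$$
This proves the bound with $dL/t$, and it settles the case $d=0$.

For $d\ge1$, put
$$X:=\Big(\frac{d^2L}t\Big)^{1/3},\qquad \theta:=\min\Big\{\frac{X^2}d,\ \frac d{t\kappa}\Big\},\qquad\text{so that}\qquad \frac{dL}{t\theta}=\max\{X,\kappa L\}.$$
If $\theta<1$, then $dL/t\le X+\kappa L$, and (10) gives the bound with $X$.

If $\theta\ge1$, take $k=\lfloor\theta\rfloor$. Then $\theta/2\le k\le n$, so the procedure tries this value. Lemma 1 gives
$$k^2t\tau\le kd+\frac{k^2t\kappa}8\le\frac98kd\le\frac98X^2,\qquad \beta\le72\kappa L+288(X+\kappa L).$$
Combining (3), Lemma 3, and (9) with $\Gamma=Y_0$, we conclude that
$$\bar p_t-\underline q\le(1+3X+\beta)\Delta\le361(\kappa L+X)\Delta .\qquad ∎$$

The inequality of Theorem 3 remains true when $\underline q$ is replaced by any smaller number, such as the semidefinite lower bound used in [18, Theorem 4]. For indefinite objectives it does not imply a bound of the form $q(\tilde x)\ge\bar q/\rho'$, so it does not supersede the guarantees of that form in [7, 16].
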